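# The Exact Range of Validity of the Adaptive Generalized Pickands Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive generalized Pickands estimator of the extreme value index $\gamma$ combines log-spacings of the $k+1$ largest observations, taken between ranks in ratio $c$. It is known to be efficient if $\gamma\ne-1/2$ and $c\to1$ slowly enough. We determine how far these two restrictions can be relaxed, under the same second-order conditions and for an initial estimator with error $o_p(1/\log k)$. For $\gamma\neq-1/2$, the centered normal limit holds if and only if $1-c$ is of larger order than $k^{-\eta}$, where $\eta=\min\{1/2,\ |2\gamma+1|/(1+|2\gamma+1|)\}$, with an extra factor $\log k$ at $\gamma=-1$ and $\gamma=0$. This exponent is four times the known one. At $\gamma=-1/2$, the normal limit fails both for fixed $c$ and for $c\to1$. An explicit correction restores it for every real $\gamma$ as soon as $k(1-c)\to\infty$. If $k(1-c)$ stays bounded, no normalized deterministic weights with sum of squares $O(1/k)$ are efficient.

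*AMS Subject Classification:* primary 62G32; secondary 62G20, 62G30

*Keywords:* Pickands estimator; Extreme value index; Log-spacings; Efficiency; Riemann zeta function

## 1 Introduction

Pickands (1975) estimated the extreme value index $\gamma$ from two spacings of upper order statistics. Drees (1995), Yun (2002) and others lowered the variance by changing or combining the spacings. Segers (2005) placed these proposals in one family, indexed by a spacing ratio $c\in(0,1)$ and a weight measure, and found the best weights for each $c$. With an initial estimate of $\gamma$ inserted in the weights and with $c=c_n\to1$, his estimator has asymptotic variance $V(\gamma)=\max\{(1+\gamma)^2,\gamma^2\}$. For $\gamma>-1/2$ this is the variance of maximum likelihood. We call an estimator with this variance efficient.

His theorem has two restrictions. It excludes $\gamma=-1/2$. And if $k_n+1$ order statistics are used, it requires $k_n^{\eta}(1-c_n)\to\infty$ for some $\eta<\eta_\gamma/4$, where

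$$\eta_\gamma=\min\Big\{\frac12,\ \frac{|2\gamma+1|}{1+|2\gamma+1|}\Big\}.\tag{1.1}$$

The limiting variance gives no hint of either restriction, since it is continuous at $\gamma=-1/2$ and nonincreasing in $c$. Do they belong to the proof or to the estimator?

We show that the true critical exponent is $\eta_\gamma$. Beyond it, the estimator is dominated by a positive bias, present even for exact generalized Pareto data. For $-1<\gamma<0$, the constant in this bias involves the Riemann zeta function. The exclusion of $\gamma=-1/2$ is necessary: with the usual initial estimators, all limit laws for fixed $c$ are non-normal, and for $c_n\to1$ the rate $k_n^{-1/2}$ is lost. We then remove both defects by a small change of the estimator, and prove a lower bound showing that the remaining condition, $k_n(1-c_n)\to\infty$, is needed.

We know of no earlier necessary condition on $c_n$, nor of a limit theorem for this estimator at $\gamma=-1/2$. McRobie (2013) reported its small-sample bias in simulations, and Li and Polak (2024) carried the construction over to tail averages. Likelihood methods are known to work at $\gamma=-1/2$ (Zhou, 2010; Nagatsuka and Balakrishnan, 2021), so the failure there is a property of the weights.

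Section 2 describes the estimator and its bias function. Section 3 gives its range of validity, and Section 4 the correction and the lower bound. The proofs are in Appendices A and B.

## 2 Description of the Estimator

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from $F$. For $0<c<1$ and $\delta\ge-1/2$, put

$$\lambda_{c,\delta}(t)=t\,(1-c^{1+\delta})\sum_{i\ge0}c^{\delta i}\,\mathbf 1(t<c^i),\qquad t>0,$$

and $\lambda_{c,\delta}(0)=0$. The weights $w_j(\delta)=\lambda_{c,\delta}(j/k)-\lambda_{c,\delta}((j-1)/k)$, $1\le j\le k$, sum to zero. Define

$$T(\delta)=\sum_{j=1}^kw_j(\delta)\log(X_{n-\lfloor cj\rfloor,n}-X_{n-j,n}).\tag{2.1}$$

Write $\delta_\gamma=|\gamma+1/2|-1/2$. Given an initial estimator $\bar\gamma_n$, set $\bar\delta_n=\delta_{\bar\gamma_n}$. The *adaptive generalized Pickands estimator* is $\hat\gamma_n=T(\bar\delta_n)$, with $k=k_n$ and $c=c_n$. Within the range described above, Corollary 4.3 of Segers (2005) gives it the asymptotic variance

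$$V(c,\gamma)=\begin{cases}\dfrac{\gamma^2(1-c^{1+\gamma})^2}{c(1-c^\gamma)^2},&\gamma>-1/2,\\[2mm] \gamma^2,&\gamma<-1/2,\end{cases}$$

where $c$ is the limit of $c_n$. The formula is extended by continuity to $\gamma=0$, $\gamma=-1/2$ and $c=1$. Thus $V(1,\gamma)=V(\gamma)=(1+\delta_\gamma)^2$.

What goes wrong when $c$ is close to 1? The $j$th spacing covers $\ell_j=\lceil(1-c)j\rceil$ gaps between consecutive observations, whereas the weights treat this number as if it were $(1-c)j$. The relevant quantity is therefore

$$N=N_n=k_n(1-c_n).$$

Let $\langle x\rangle=x-\lceil x\rceil+1$ be the fractional part, taken in $(0,1]$, and define

$$\beta(N,\delta)=\frac{1+\delta}{N}\int_0^1t^{\delta-1}\langle Nt\rangle\,dt>0.\tag{2.2}$$

This is the error of the Riemann sum with mesh $1/N$ for $\int_0^1(1+\delta)\delta^{-1}(1-t^\delta)\,dt=1$. It equals 1 for $N\le1$, and extends continuously by $\beta(0,\delta)=1$ and $\beta(\infty,\delta)=0$. As $N\to\infty$,

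$$\beta(N,\delta)\sim\begin{cases}(1+\delta)/(2\delta N),&\delta>0,\\ (\log N)/(2N),&\delta=0,\\ (1+\delta)\,\delta^{-1}\zeta(-\delta)\,N^{-1-\delta},&-1/2\le\delta<0.\end{cases}\tag{2.3}$$

The first two lines hold because $\langle\cdot\rangle$ is periodic with mean $1/2$. The third follows from $\zeta(s)=-s\int_0^\infty\langle x\rangle x^{-s-1}dx$ for $0<s<1$ (Titchmarsh, 1986, Section 2.1).

## 3 Large Sample Properties

### 3.1 Conditions and Consistency

Let $U(x)=\inf\{y:F(y)\ge1-1/x\}$ and $h_\gamma(y)=(y^\gamma-1)/\gamma$, with $h_0=\log$. The following condition is in force throughout. It consists of the hypotheses of Segers's Corollary 4.3 without the two restrictions.

**Condition 3.1** *The function $U$ is eventually absolutely continuous, and $a(x)=xU'(x)>0$ satisfies*

$$\frac{\log a(xy)-\log a(x)-\gamma\log y}{A(x)}\to d\,h_\rho(y),\qquad x\to\infty,\ y>0,$$

*where $d\in\mathbb R$, $\rho\le0$, and $A$ is regularly varying with index $\rho$ and tends to zero. Further, $k_n\to\infty$, $k_n/n\to0$, and $k_n^{1/2}A(n/k_n)$ is bounded, tending to zero if $d\ne0$. Finally, $c_n\to c_*\in(0,1]$ and $\bar\gamma_n\xrightarrow{p}\gamma$.*

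The finest statements need a weak rate for the initial estimator.

**Condition 3.2** *$(\bar\gamma_n-\gamma)\log k_n\xrightarrow{p}0$.*

This holds, for every $\gamma$, for the ordinary Pickands estimator based on $\lfloor k_n/4\rfloor$ and for the initial estimator in Segers's simulations. Both are $k_n^{1/2}$-consistent by his Corollary 3.7.

**Theorem 3.3** *If $N_n\to N_*\in[0,\infty]$, then $\hat\gamma_n\xrightarrow{p}\gamma+\beta(N_*,\delta_\gamma)$. Hence $\hat\gamma_n$ is consistent if and only if $N_n\to\infty$.*

### 3.2 Asymptotic Normality

**Theorem 3.4** *If $\gamma\ne-1/2$ and $N_n\to\infty$, then*

$$k_n^{1/2}(\hat\gamma_n-\gamma)=Z_n+\{1+o_p(1)\}\,k_n^{1/2}\beta(N_n,\bar\delta_n),\qquad Z_n\Rightarrow \mathcal N(0,V(c_*,\gamma)).$$

With $\delta=\delta_\gamma$, define a threshold $\varepsilon_n$ and a mean $\mu(\omega)>0$ as follows, and put $\mu(\infty)=0$.

| Index | $\varepsilon_n$ | $\mu(\omega)$ |
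|---|---|---|
| $\gamma<-1$ or $\gamma>0$ | $k_n^{-1/2}$ | $(1+\delta)/(2\delta\omega)$ |
| $\gamma=-1$ or $\gamma=0$ | $k_n^{-1/2}\log k_n$ | $1/(4\omega)$ |
| $-1<\gamma<0$, $\gamma\ne-1/2$ | $k_n^{-\eta_\gamma}$ | $(1+\delta)\zeta(-\delta)/(\delta\,\omega^{1+\delta})$ |

**Corollary 3.5** *Let $\gamma\ne-1/2$.*

(i) *Assume Condition 3.2, and let $(1-c_n)/\varepsilon_n\to\omega\in[0,\infty]$. If $\omega>0$, then*

$$k_n^{1/2}(\hat\gamma_n-\gamma)\Rightarrow \mathcal N(\mu(\omega),V(c_*,\gamma)).$$

*If $\omega=0$, the left side tends to $+\infty$ in probability. So, under Condition 3.2, the centered normal limit holds if and only if $(1-c_n)/\varepsilon_n\to\infty$.*

(ii) *For any consistent initial estimator, the centered normal limit holds if $k_n^\eta(1-c_n)\to\infty$ for some $\eta<\eta_\gamma$. Divergence to $+\infty$ occurs if $k_n^\eta(1-c_n)$ is bounded for some $\eta>\eta_\gamma$.*

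### 3.3 The Exceptional Index

The exponent (1.1) vanishes at $\gamma=-1/2$, where even a fixed $c$ is critical.

**Theorem 3.6** *Let $\gamma=-1/2$ and assume Condition 3.2.*

(i) *If $c_*<1$, then $k_n^{1/2}(\hat\gamma_n+1/2)$ is tight. Every limit point of its law is the convolution of $\mathcal N(0,1/4)$ with a nondegenerate law. For some $C>0$, it gives mass at least $C^{-1}e^{-Cx}$ to $(-\infty,-x]$ for all $x\geq0$. In particular, it is not normal and its variance exceeds $1/4$.*

(ii) *If $c_*=1$, then $k_n^{1/2}(\hat\gamma_n+1/2)\to+\infty$ in probability. If also $N_n\to\infty$, then*

$$\{k_n(1-c_n)\}^{1/2}\,(\hat\gamma_n+1/2)\xrightarrow{p}-\zeta(1/2)=1.460\ldots$$

**Remark 3.7** In part (i), the spacing between the two largest observations receives a weight of order $k_n^{-1/2}$, so it remains visible in the limit. This applies, for instance, to the unconstrained estimator with $c=0.75$ in Segers's simulations, for generalized Pareto data with $\gamma=-0.5$.

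## 4 A Corrected Procedure and a Lower Bound

Can the two defects be removed? Let $\Psi=\Gamma'/\Gamma$. For $N_n>1$, put

$$\tilde\delta_n=\max\{\bar\delta_n,\ -1/2+(\log N_n)^{-1/2}\},$$

$$\tilde\gamma_n=\sum_{j=1}^{k_n}w_j(\tilde\delta_n)\Big[\log\{j\,(X_{n-\lfloor c_nj\rfloor,n}-X_{n-j,n})\}-\Psi(\ell_j)\Big].$$

Digamma centering of log-spacings is familiar from entropy estimation (Vasicek, 1976). Keeping the weights away from the exceptional index goes back, to our knowledge, to Drees (1995).

**Theorem 4.1** *For every $\gamma\in\mathbb R$ and every consistent initial estimator, $N_n\to\infty$ implies*

$$k_n^{1/2}(\tilde\gamma_n-\gamma)\Rightarrow \mathcal N(0,V(c_*,\gamma)).$$

When $N_n$ is bounded, other weights and other centerings do not restore efficiency.

**Theorem 4.2** *Let $\gamma\in\mathbb R$ and $N_n\to N_*<\infty$. Let $T_n$ be given by (2.1) with any deterministic weights $w_j=w_{j,n}$ such that*

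$$\sum_jw_j=0,\qquad\sum_jw_j\log(k_n/j)\to1,\qquad\sum_jw_j^2=O(1/k_n).$$

*For any constants $b_n$, every weak limit point of the law of $k_n^{1/2}(T_n-b_n)$ has variance strictly larger than $V(\gamma)$. If $N_*\le1$, the variance is at least*

$$\Big(\sqrt{\pi^2/24}+\sqrt{\pi^2/24+\gamma+\gamma^2}\Big)^2.$$

The first two conditions on the weights are the discrete form of the normalization that defines the generalized Pickands family.

## A Proofs

We first state three tools, which are proved in Appendix B. We drop the index $n$, assume $k\ge3$, and put $m=1/(1-c)$, so that $k=mN$. Fix $\delta_1>\max(\delta_\gamma,0)$ and let $c_0=\inf c_n$. In Propositions A.2 and A.3, constants depend only on $\gamma$, $c_0$ and $\delta_1$. We write $\|\cdot\|$ for the norm in $L^2(P)$.

Let $G$ be a gamma process with $G(1)$ standard exponential. Put

$$M(v)=G(v)-v,\qquad\xi_j=G(j)-G(j-1),\qquad E_j=\sum_{l=j+1}^k\xi_l/l.$$

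Then $\|\int\varphi\,dM\|^2=\int\varphi^2$ for deterministic $\varphi$.

**Proposition A.1** *For suitable random $\sigma_n>0$, the variational distance between the laws of $((X_{n-j,n}-X_{n-k,n})/\sigma_n)_{j=0}^k$ and $(h_\gamma(e^{E_j}))_{j=0}^k$ tends to zero.*

We may therefore study the process $\delta\mapsto T(\delta)$ for the second vector. The only fact used about the initial estimator will be that it lies in a given deterministic interval with probability tending to one. For weights $w_j=\lambda(j/k)-\lambda((j-1)/k)$ with $\lambda(0)=\lambda(1)=0$, the statistic (2.1) becomes

$$T=\gamma\sum_{j=1}^k\lambda\Big(\frac{j-1}k\Big)\frac{\xi_j}j+\sum_{j=1}^kw_j\,g(D_j),\qquad D_j=\sum_{l=\lfloor cj\rfloor+1}^j\frac{\xi_l}l.\tag{A.1}$$

Here $g(x)=\log h_\gamma(e^x)=\log x+g_0(x)$, and $g_0(x)=\log\int_0^1e^{\gamma xu}du$ has bounded first and second derivatives.

Let $I=\{i\ge0:c^i>1/k\}$. For a real vector $\alpha=(\alpha_i)_{i\in I}$, set

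$$K(t)=\sum_{i\in I}\alpha_i\mathbf 1(t<c^i),\qquad\lambda(t)=tK(t),$$

and let $T(\alpha)$ be the corresponding statistic (A.1). Define

$$\begin{aligned}
\psi(t)&=\gamma K(t)+g'(\log(1/c))\{K(t/c)/c-K(t)\},\\
Z(\alpha)&=k^{-1/2}\int_{m\wedge k}^k\psi(v/k)\,dM(v),\\
B(\alpha)&=\sum_jw_j\{\Psi(\ell_j)-\log j\},\\
R(\alpha)&=k^{1/2}\Big\{T(\alpha)-B(\alpha)-\gamma\int_0^1K\Big\}-Z(\alpha).
\end{aligned}$$

All of these are linear in $\alpha$. For $p\in[1/4,1/2]$, put

$$|\alpha|_p=m\max_{i\in I}c^{pi}|\alpha_i|,\qquad s_p^2=\frac1k\sum_{j=1}^k\frac{(k/j)^{2p}}{\ell_j}.$$

Since $\ell_j\ge1\vee(j/m)$, we have

$$s_p^2\le\frac{C(N\vee1)^{2p-1}}{1-2p}\quad(p<1/2),\qquad s_{1/2}^2\le C\log\{2(m\wedge k)\}.\tag{A.2}$$

**Proposition A.2** *We have $|\psi(t)|\le C|\alpha|_p\,t^{-p}$ and $\|R(\alpha)\|\le C|\alpha|_p\,s_p$.*

The weights $w_j(\delta)$ arise from $\alpha_i(\delta)=(1-c^{1+\delta})c^{\delta i}$. For this choice we write $Z(\delta)$, $B(\delta)$ and $\psi_\delta$.

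**Proposition A.3** *We have $|B(\alpha)|\le C|\alpha|_p(N\vee1)^{p-1}$. If $c\to1$, then uniformly in $\delta\in[-p,\delta_1]$,*

$$B(\delta)=\{1+o(1)\}\beta(N,\delta)+o(k^{-1/2})+O(k^{p-1}).$$

We next record three consequences.

*Uniformity in $\delta$.* Since $\int_0^1K=1-c^{(1+\delta)|I|}$ and $c/k<c^{|I|}\le1/k$,

$$Y(\delta):=k^{1/2}\{T(\delta)-B(\delta)-\gamma\}=Z(\delta)+R_*(\delta),$$

where $R_*(\delta)=R(\alpha(\delta))-\gamma k^{1/2}c^{(1+\delta)|I|}$. Let a dot denote differentiation in $\delta$. For $\delta\in[-p,\delta_1]$ we have $|\alpha(\delta)|_p\le C$ and

$$|\dot\alpha(\delta)|_p\le C\sup_{0\le y\le\log k}(1+y)e^{-(\delta+p)y}\le CL,\qquad L=\min\Big\{\log k,\ 1+\frac1{\delta+p}\Big\}.$$

As $s_p\ge k^{p-1/2}$, Proposition A.2 gives

$$\|R_*(\delta)\|+L^{-1}\|\dot R_*(\delta)\|\le Cs_p,\qquad \|Z(\delta)\|+L^{-1}\|\dot Z(\delta)\|\le C\Big(\int_{1/k}^1t^{-2p}dt\Big)^{1/2}.\tag{A.3}$$

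We use repeatedly that the expected oscillation of a continuously differentiable process over an interval is at most the integral of the norm of its derivative.

*The linear term.* Write $[s]=\int_0^sc^u\,du$. Since $g'(\log(1/c))=\gamma/(1-c^\gamma)$, summing a geometric series yields

$$\psi_\delta(t)=\frac{\gamma[1+\delta]}{c[\gamma][\delta]}\big\{[1+\gamma]-[1+\gamma+\delta]c^{\delta i}\big\},\qquad t\in[c^{i+1},c^i),\ t\ge1/k,\tag{A.4}$$

with limits at $\gamma=0$ or $\delta=0$.

For $\delta=\delta_\gamma$, the square of the right side integrates over $(0,1)$ to $V(c,\gamma)$. Indeed, for $\gamma\le-1/2$ the right side is the constant $\gamma$. For $\gamma>-1/2$, use

$$\sum_{i\ge0}(1-c)c^i\{1-c^{1+\gamma}-(1-c^{1+2\gamma})c^{\gamma i}\}^2=c(1-c^\gamma)^2.$$

As $c\to c_*$, these functions converge in $L^2(0,1)$ by dominated convergence. Approximation by step functions and the central limit theorem give

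$$Z(\delta_\gamma)\Rightarrow \mathcal N(0,V(c_*,\gamma))\qquad\text{if }N\to\infty.\tag{A.5}$$

For $\gamma=-1/2$ and $\delta=-1/2+x$ with $0<x\le1/4$, the last bracket in (A.4) is $[x]=O(x)$. Hence $|\dot\psi_\delta(t)|\le C\{1+x\log(1/t)\}t^{x-1/2}$ and $\|\dot Z(\delta)\|\le Cx^{-1/2}$. For $x_1\le1/4$ it follows that

$$E\sup_{0\le x\le x_1}|Z(-1/2+x)-Z(-1/2)|\le Cx_1^{1/2}.\tag{A.6}$$

*The bias function.* Differentiate (2.2) and split the integral at $1\wedge N^{-1}$. This gives

$$|\partial_\delta\log\beta(N,\delta)|\le C+\log(N\vee1)\le C\log k.\tag{A.7}$$

**Proof of Theorem 3.3.** By (A.2) and (A.3) with $p=1/2$, the supremum of $|Y|$ over $[-1/2,\delta_1]$ is $O_p((\log k)^{3/2})$. Hence $\hat\gamma_n-\gamma=B(\bar\delta_n)+o_p(1)$. By Proposition A.3, $B(\delta)-\beta(N,\delta)\to0$ uniformly; if $c_*<1$, both terms tend to zero. Continuity of $\beta$ proves the first statement. The second follows by passing to subsequences. $\square$

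**Proof of Theorem 3.4.** Choose $p\in[1/4,1/2)$ with $\delta_\gamma>-p$. Then $s_p\to0$, and by (A.3), $\|\dot Y\|$ is bounded in a neighborhood of $\delta_\gamma$. So the oscillation of $Y$ over any interval shrinking to $\delta_\gamma$ is $o_p(1)$. With (A.5), this gives

$$Y(\bar\delta_n)\Rightarrow \mathcal N(0,V(c_*,\gamma)).\tag{A.8}$$

If $c_*=1$, apply the expansion in Proposition A.3. If $c_*<1$, both $k^{1/2}B(\bar\delta_n)$ and $k^{1/2}\beta(N,\bar\delta_n)$ are $O_p(k^{p-1/2})=o_p(1)$. $\square$

**Proof of Corollary 3.5.** Along a subsequence with bounded $N$, Theorem 3.3 gives divergence to $+\infty$. We may thus assume $N\to\infty$.

Under Condition 3.2, (A.7) gives $\beta(N,\bar\delta_n)/\beta(N,\delta_\gamma)\xrightarrow{p}1$. By (2.3), $k^{1/2}\beta(N,\delta_\gamma)\to\mu(\omega)$ for $0<\omega<\infty$. The cases $\omega=0$ and $\omega=\infty$ follow because the right side of (2.3) is eventually decreasing in $N$. Theorem 3.4 now proves (i), the equivalence following by subsequences.

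For a merely consistent initial estimator, (A.7) gives $\beta(N,\bar\delta_n)=k^{o_p(1)}\beta(N,\delta_\gamma)$. In the two cases of (ii), $k^{1/2}\beta(N,\delta_\gamma)$ tends to zero or to infinity, respectively, at least as fast as a power of $k$. $\square$

**Proof of Theorem 3.6.** With probability tending to one, $\bar\delta_n$ lies in a deterministic interval $\Delta=[-1/2,-1/2+o(1/\log k)]$. By (A.3) with $p=1/2$ and by (A.6),

$$\sup_{\delta\in\Delta}|Y(\delta)-Y(-1/2)|=o_p(s_{1/2}),\qquad \|Y(-1/2)\|\le Cs_{1/2}.\tag{A.9}$$

Here we used that $Z(-1/2)=-\tfrac12k^{-1/2}\{M(k)-M(m\wedge k)\}$.

(ii) Let $N\to\infty$. Then

$$N^{1/2}(\hat\gamma_n+1/2)=m^{-1/2}Y(\bar\delta_n)+N^{1/2}B(\bar\delta_n).$$

The first term is $o_p(1)$ by (A.2) and (A.9). The second tends to $-\zeta(1/2)$ by Proposition A.3, (A.7) and (2.3). Subsequences with bounded $N$ are covered by Theorem 3.3.

(i) Now $m$ and $s_{1/2}$ are bounded, and constants may depend on $\sup m$. By Proposition A.3, $k^{1/2}B=O(1)$ and $k^{1/2}\dot B=O(\log k)$ on $\Delta$. In view of (A.9), it suffices to study $W=k^{1/2}\{T(-1/2)+1/2\}$, which is bounded in $L^2$.

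Put $J=\lfloor k^{1/2}\rfloor$. Split $\alpha(-1/2)=\alpha'+\alpha''$, where $\alpha'$ retains the coordinates with $c^i\le J/k$. Then $R(\alpha')$ depends only on the path of $M$ on $[0,J]$. Moreover, $|\alpha''|_{1/4}\le C(k/J)^{1/4}$ and $s_{1/4}\le Ck^{-1/4}$, so $\|R(\alpha'')\|\to0$. Thus

$$W=-\tfrac12k^{-1/2}\{M(k)-M(J)\}+R(\alpha')+e_n+o_p(1)$$

with bounded constants $e_n$. The first two terms are independent, so every limit point has $\mathcal N(0,1/4)$ as a convolution factor.

In (A.1), the variable $\xi_1$ occurs only in the terms $g(D_j)$ with $j<1/c$. For these $j$, $k^{1/2}w_j$ is bounded. Keeping only the last term of $K(1/k)$ shows that

$$k^{1/2}w_1\ge c^{1/2}(1-c^{1/2})\ge\kappa$$

for a constant $\kappa>0$. Let $W'$ be $W$ with $\xi_1$ replaced by 1. It is tight and independent of $\xi_1$. On the event $\{\xi_1\le1\le\xi_2\}$,

$$W\le W'+\kappa\log\xi_1+C,$$

because $g'$ is bounded on $[1/2,\infty)$. Choose $C'>0$ with $P(W'\le C',\,\xi_2\ge1)\ge1/4$ for all $n$. Then

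$$P(W\le-x)\ge\tfrac14P\big(\xi_1\le e^{-(x+C+C')/\kappa}\big),\qquad x\ge0.$$

This bound passes to weak limits. It excludes every normal law, so the other convolution factor is nondegenerate. $\square$

**Proof of Theorem 4.1.** We have $k^{1/2}(\tilde\gamma_n-\gamma)=Y(\tilde\delta_n)$. If $\gamma\ne-1/2$, then $P(\tilde\delta_n=\bar\delta_n)\to1$, and (A.8) applies.

Let $\gamma=-1/2$ and $x_0=(\log N)^{-1/2}$. For some deterministic $x_1\to0$, the variable $\tilde\delta_n+1/2$ lies in $[x_0,x_1]$ with probability tending to one. For $\delta=-1/2+x$ with $x$ in this interval, take $p=(1-x)/2$ in (A.2) and (A.3). We obtain

$$\|R_*(\delta)\|+\|\dot R_*(\delta)\|\le Cx^{-3/2}N^{-x/2}\le Cx_0^{-3/2}N^{-x_0/2}\to0.$$

So $R_*$ is uniformly $o_p(1)$ there. Now apply (A.6) and (A.5). $\square$

**Proof of Theorem 4.2.** The functions $t\mapsto kw_{\lceil tk\rceil}$ are bounded in $L^2(0,1)$. Passing to a subsequence, let $f$ be their weak limit. Put $\lambda(t)=\int_0^tf$ and $K(t)=\lambda(t)/t$. Then $\lambda(1)=0$, $\int K=\int f(t)\log(1/t)\,dt=1$, and $K\in L^2$ by Hardy's inequality. The partial sums $\sum_{j\le tk}w_j$ tend to $\lambda(t)$ and are bounded by $Ct^{1/2}$.

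The variables $W=k^{1/2}(T_n-ET_n)$ are bounded in $L^2$. For the first sum in (A.1), this is Hardy's inequality again. In the second, the $g(D_j)$ have bounded variances and a bounded range of dependence.

Let $t_0=1\wedge N_*^{-1}$ and $\nu=\pi^2/6-1$. Let $q(\xi)$ be the centered version of $\log\xi-\xi$; it has variance $\nu$ and is uncorrelated with $\xi$. Define

$$S(t)=k^{-1/2}\sum_{j\le tk}(\xi_j-1)\quad(t\le1),\qquad Q(t)=k^{-1/2}\sum_{j\le tk}q(\xi_j)\quad(t<t_0).$$

The covariance of $\log D_j$ with the sum of the $\xi_l$ that occur in it is 1, because their proportions are independent of that sum. The part $g_0(D_j)$ contributes $O(1/j)$ to such covariances, and $\sum|w_j|/j\to0$. For $t<t_0$, each $\xi_j$ with $j\le tk$ eventually occurs in no $D_l$ other than $D_j=\xi_j/j$. Therefore

$$\operatorname{Cov}(W,S(t))\to\int_0^t(f+\gamma K),\qquad\operatorname{Cov}(W,Q(t))\to\nu\int_0^tf.$$

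As $S(t)$ and $Q(t)$ are bounded in $L^4$, these covariances, and those of $S$ and $Q$, pass to joint weak limits. By Bessel's inequality, every limit law of $W$ has variance at least

$$\int_0^1(f+\gamma K)^2+\nu\int_0^{t_0}f^2.\tag{A.10}$$

Integration by parts gives $2\int fK=\int K^2$, whence

$$\int(f+\gamma K)^2=\int f^2+\gamma(1+\gamma)\int K^2=\int(f+\delta_\gamma K)^2.\tag{A.11}$$

For $\delta\ge-1/2$, let $\phi_\delta(t)=(1+\delta)\{-(1+\delta)h_\delta(t)-t^\delta\}$. Then

$$\int\phi_\delta^2=\int(f+\delta K)\phi_\delta=(1+\delta)^2.$$

For $\delta>-1/2$, this uses $\int(f+\delta K)t^\delta\,dt=0$ and $\int(f+\delta K)h_\delta=-1$. For $\delta=-1/2$, it uses $\phi_\delta\equiv-1/2$. Hence $\int(f+\delta K)^2\ge(1+\delta)^2$, with equality only if $f+\delta K=\phi_\delta$.

So (A.10) is at least $V(\gamma)$. Equality would force $f$, then $K$, and then $\phi_{\delta_\gamma}$ to vanish on $(0,t_0)$, which is false.

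Finally, let $t_0=1$ and choose $\delta>-1/2$ with $\delta(1+\delta)=6\gamma(1+\gamma)/\pi^2$. By the first identity in (A.11), expression (A.10) equals $(\pi^2/6)\int(f+\delta K)^2$. This is at least $(\pi^2/6)(1+\delta)^2$, the stated bound. $\square$

## B Proofs of Propositions A.1–A.3

**Proof of Proposition A.1.** We use Hellinger distances, in the manner of Reiss (1989, Chapter 5). Let $\kappa(v)=\log a(xe^v)-\log a(x)-\gamma v$. Fix $0<\epsilon\le1/10$, with $2\epsilon<|\gamma|$ if $\gamma<0$. Lemma B.3 of Segers (2005) states that

$$\sup_{v\ge0}e^{-\epsilon v}\,|\kappa(v)/A(x)-d\,h_\rho(e^v)|\to0,\qquad x\to\infty.$$

Hence $|\kappa(v)|\le\eta e^{\epsilon v}$, where $\eta=\eta(x)>0$ is $O(A(x))$, and is $o(A(x))$ if $d=0$. Potter's bounds give $e^{|\kappa(v)|}\le2e^{\epsilon v}$ for large $x$.

Put $\sigma(x)=a(x)$ if $\gamma\ge0$, and $\sigma(x)=|\gamma|\{U(\infty)-U(x)\}$ if $\gamma<0$. Define $\tau$ by

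$$U(xe^v)-U(x)=\sigma(x)\,h_\gamma(e^{\tau(v)}).$$

We claim that for large $x$,

$$|\tau(v)-v|+|\log\tau'(v)|\le C\eta e^{2\epsilon v}\qquad\text{for almost all }v\le v_0:=3\log(1/\eta).$$

For $\gamma\ge0$, we have $h_\gamma(e^{\tau})=(1+\theta)h_\gamma(e^v)$ with $|\theta|\le2\eta e^{\epsilon v}$. Thus $\tau-v=O(|\theta|v)$, and $\log\tau'=\kappa-\gamma(\tau-v)$.

For $\gamma<0$, define $\theta(v)$ by $e^{\theta(v)}=|\gamma|\int_0^\infty e^{\gamma u+\kappa(v+u)}du$. The bound $|e^{\kappa(u)}-1|\le2\eta e^{2\epsilon u}$ gives $|\theta(v)|\le C\eta e^{2\epsilon v}$. Moreover, $\gamma(\tau-v)=\theta(v)-\theta(0)$ and $\log\tau'=\kappa-\theta$. This proves the claim.

The squared Hellinger distance between the laws of $\tau(\xi_1)$ and $\xi_1$ is therefore at most

$$\int_0^{v_0}\big\{1-\tau'(v)^{1/2}e^{(v-\tau(v))/2}\big\}^2e^{-v}dv+e^{-v_0}+e^{-\tau(v_0)}\le C\eta^2.$$

For $k$ independent copies, the variational distance is then at most $Ck^{1/2}\eta$.

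Represent $X_{n-j,n}=U(P_{n-j,n})$ with standard Pareto order statistics. Given $P_{n-k,n}=x$, the vector $(P_{n-j,n})_{j=0}^k$ is distributed as $(xe^{E_j})_{j=0}^k$. Since $kP_{n-k,n}/n\xrightarrow{p}1$, Condition 3.1 gives $k^{1/2}\eta(P_{n-k,n})\xrightarrow{p}0$. Take $\sigma_n=\sigma(P_{n-k,n})$. $\square$

**Proof of Proposition A.2.** Assume $|\alpha|_p=1$, and put $x_c=\log(1/c)$, which is of exact order $1/m$.

*Step 1: the weights.* Summing a geometric series gives

$$\sum_{i\in I:\,c^i\ge t}|\alpha_i|\le C(t\vee k^{-1})^{-p}.\tag{B.1}$$

For $t\in[c^{i+1},c^i)$, we have $K(t/c)/c-K(t)=(1/c-1)K(t/c)-\alpha_i$, where $\alpha_i=0$ for $i\notin I$. As $g'(x_c)=O(m)$, the bound on $\psi$ follows.

The measure $\lambda$ has density $K$ and atoms $-\alpha_ic^i$ at the points $c^i$. An interval $[s,t]$ contains at most $1+m\log(t/s)$ of these points. Hence

$$|\lambda|(0,t]\le Ct^{1-p},\qquad|\lambda|[s,t]\le Cs^{-p}(t-s+s/m)\quad(s<t\le3s/c_0).\tag{B.2}$$

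Let $\bar w_j=|\lambda|((j-1)/k,\,j/k]$. For every nonincreasing $f\ge0$, (B.2) and summation by parts give

$$\sum_{j\le l<(j+1)/c}\bar w_l\le C\frac{\ell_j}k\Big(\frac kj\Big)^p,\qquad\sum_j\bar w_jf(j)\le\frac Ck\sum_j\Big(\frac kj\Big)^pf(j).\tag{B.3}$$

*Step 2: the first sum in (A.1).* The total variation of $K$ is $O(k^p)$. Together with (B.1), this yields

$$\sum_{j=1}^k\ \sup_{j-1<v\le j}\Big|\frac kj\lambda\Big(\frac{j-1}k\Big)-K(v/k)\Big|\le Ck^p.$$

After multiplication by $k^{1/2}$, the first term of (A.1) is thus

$$\gamma k^{1/2}\int_0^1K+\gamma k^{-1/2}\int_0^kK(v/k)\,dM(v),$$

up to an error of norm at most $Ck^{p-1/2}\le Cs_p$. The part $v\le m$ of the last term has norm at most $Cs_p$, since $\ell_j\le2$ for $j\le\lceil m\rceil$.

*Step 3: the mean of the second sum.* Let $d_j=ED_j$, and let $S_j$ be the sum of the $\ell_j$ variables $\xi_l$ in $D_j$. Then

$$\frac{D_j}{d_j}=\frac{S_j}{\ell_j}\Big(1+\sum_l\epsilon_l\pi_l\Big),\qquad\pi_l=\frac{\xi_l}{S_j},\quad\epsilon_l=\frac{\ell_j}{l\,d_j}-1.$$

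Here $\sum\epsilon_l=0$, $\epsilon_l=O(\ell_j/j)$, and $\pi$ is uniform on the simplex. The factor in parentheses lies in $[c_0,1/c_0]$. Its mean is 1 and its variance is $\sum\epsilon_l^2/\{\ell_j(\ell_j+1)\}=O(1/j)$. Consequently,

$$E\log D_j=\Psi(\ell_j)+\log(d_j/\ell_j)+O(1/j).$$

Now $d_j/\ell_j$ is the average of $1/l$ over the indices in $D_j$, while $mx_c/j$ is the average of $1/v$ over $[cj,j]$. Both are of order $1/j$, and they differ by $O(j^{-2})$. In particular, $d_j-x_c=O(1/j)$. As $\operatorname{Var}D_j=O(\ell_j/j^2)$, we also get $Eg_0(D_j)=g_0(x_c)+O(1/j)$. Therefore

$$Eg(D_j)=g(x_c)+\log m+\Psi(\ell_j)-\log j+O(1/j).$$

Since $\sum w_j=0$, (B.3) shows that the second sum has mean $B(\alpha)+O(k^{p-1})$.

*Step 4: its fluctuations.* For $y>0$, we have $|\log y-(y-1)|\le C(y-1)^2(1+|\log y|)$. The variable $D_j/d_j-1$ has $L^8$ norm $O(\ell_j^{-1/2})$, and $\log(D_j/d_j)$ is bounded in $L^4$. Using also that $g_0''$ is bounded, we find

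$$\|g(D_j)-Eg(D_j)-g'(d_j)(D_j-d_j)\|\le C/\ell_j.$$

For $0<u\le k$ and $j=\lceil u\rceil$, define

$$r(u)=g(D_j)-Eg(D_j)-\mathbf 1(u>m)\,g'(x_c)\int_{cu}^u\frac{dM(v)}v.$$

Then $\|r(u)\|\le C/\ell_j$. For $u\le m$ this holds because $\ell_j\le2$. For $u>m$, the number $\ell_j$ is of order $j/m$, and it follows from the three estimates

$$|g'(d_j)-g'(x_c)|\le\frac{Cm^2}j,\qquad\|D_j-d_j\|\le\frac{C\ell_j^{1/2}}j,\qquad\Big\|D_j-d_j-\int_{cu}^u\frac{dM(v)}v\Big\|\le\frac Cj.$$

The centered variables $r(u)$ and $r(u')$ are independent when $\lceil u'\rceil\ge(\lceil u\rceil+1)/c$. Since $\ell_j$ is nondecreasing, the two parts of (B.3) give

$$k\,\Big\|\int r(tk)\,\lambda(dt)\Big\|^2\le C\sum_j\bar w_j\frac{(k/j)^p}{\ell_j}\le Cs_p^2.$$

By Fubini's theorem, the remaining part of the centered second sum, multiplied by $k^{1/2}$, is

$$k^{-1/2}\int_0^k\frac{g'(x_c)}s\,\lambda\big([s,s/c)\cap(1/N,1]\big)\,dM(v),\qquad s=v/k.$$

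For almost all $v>m$, the integrand equals $\psi(s)-\gamma K(s)$. With Step 2, this produces $Z(\alpha)$. For $v\le cm$ the integrand vanishes. On $(cm,m]$, an interval of length one, it is $O(k^p)$ by (B.2), which contributes at most $Cs_p$ in norm. $\square$

**Proof of Proposition A.3.** First let $\alpha$ be the $i$th unit vector, and put $J=\lceil kc^i\rceil\geq2$. The sequence $\ell_j$ steps from $q$ to $q+1$ just after $j=\lfloor qm\rfloor$, and $\Psi(q+1)-\Psi(q)=1/q$. Summation by parts gives

$$kB(\alpha)=\sum_{j<J}j\log(1+1/j)-\sum_{q<\ell_J}\frac{\lfloor qm\rfloor}q=m\langle J/m\rangle+O(\log J).$$

Put $y_i=Nc^i$ and $z_i=\lceil my_i\rceil/m$. By linearity, for general $\alpha$,

$$B(\alpha)=N^{-1}\sum_{i\in I}\alpha_i\langle z_i\rangle+O(|\alpha|_pk^{p-1}).\tag{B.4}$$

For $i\in I$ we have $y_i>1/m$, and so $\langle z_i\rangle\le2(y_i\wedge1)$. This yields the first assertion.

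Now let $m\to\infty$ and $\alpha=\alpha(\delta)$. Since $m(1-c^{1+\delta})\to1+\delta$ uniformly, we must compare

$$\frac1m\sum_{i\in I}y_i^\delta\langle z_i\rangle\qquad\text{and}\qquad\int_0^Ny^{\delta-1}\langle y\rangle\,dy.\tag{B.5}$$

Multiplied by $(1+\delta)N^{-1-\delta}$, the first is asymptotic to the main term of (B.4), and the second is $\beta(N,\delta)$. Split both into blocks $(H/2,H]$, with $H=N,N/2,N/4,\dots$. On each block the integral is of exact order $H^\delta(H\wedge1)$, and the sum is at most of that order.

*Small blocks: $mH<(m\wedge k)^{1/2}$.* Their total is $O\{(N\wedge1)^{1+\delta}(m\wedge k)^{-1/4}\}$. This is negligible relative to the integral in (B.5).

*Large blocks: $H>m^{3/2}$.* These exist only if $N>k^{3/5}$. For $\delta\le-1/8$, their total is $O(m^{-3/16})$, which is again relatively negligible. For $\delta>-1/8$, their total multiplied by $N^{-1-\delta}$ is $O(N^{-7/8})=o(k^{-1/2})$.

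*Remaining blocks.* We show that the ratio of sum to integral tends to one uniformly. It suffices to consider sequences along which $\delta$ converges and $H\to H_*\in[0,\infty]$. If $H_*=0$, then $\langle z_i\rangle=y_i\{1+o(1)\}$ because $mH\to\infty$, and the claim is the convergence of a Riemann sum. If $0<H_*<\infty$, it is the convergence of a Riemann sum for a piecewise continuous function.

Let $H_*=\infty$. We use van der Corput's inequality (Titchmarsh, 1986, Theorem 5.9): if $|f''|$ lies between constant multiples of $b$ on an interval of length at most $l$, with $l\ge1$, then the sum of $\exp\{2\pi\sqrt{-1}\,f(i)\}$ over the integers in that interval is $O(lb^{1/2}+b^{-1/2})$.

Apply it to $f(i)=qNc^i$ for a fixed integer $q\ne0$. Here $b=H/m^2$ and $l=O(m)$. On any subinterval of the block, the exponential sum is

$$O(H^{1/2}+mH^{-1/2})=o(m),$$

since $H\to\infty$ and $H\le m^{3/2}$. Replacing $y_i$ by $z_i$ changes it by $O(1)$. By Weyl's criterion and partial summation, $\langle z_i\rangle$ may be replaced by $1/2$ in the block sum, with relative error $o(1)$. The same is true of $\langle y\rangle$ in the block integral. What remains is a convergent Riemann sum. $\square$

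## References

Drees, H., 1995. Refined Pickands estimators of the extreme value index. Ann. Statist. 23, 2059–2080.

Li, Y., Polak, P., 2024. Smoothing the conditional value-at-risk based Pickands estimators. arXiv:2409.15677.

McRobie, A., 2013. Elemental unbiased estimators for the generalized Pareto tail. arXiv:1304.3918.

Nagatsuka, H., Balakrishnan, N., 2021. Efficient likelihood-based inference for the generalized Pareto distribution. Ann. Inst. Statist. Math. 73, 1153–1185.

Pickands, J., 1975. Statistical inference using extreme order statistics. Ann. Statist. 3, 119–131.

Reiss, R.-D., 1989. Approximate Distributions of Order Statistics. Springer, New York.

Segers, J., 2005. Generalized Pickands estimators for the extreme value index. J. Statist. Plann. Inference 128, 381–396. Statements and numbering are cited from the preprint of October 10, 2002.

Titchmarsh, E.C., 1986. The Theory of the Riemann Zeta-Function, 2nd ed. Oxford University Press, Oxford.

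Vasicek, O., 1976. A test for normality based on sample entropy. J. Roy. Statist. Soc. Ser. B 38, 54–59.

Yun, S., 2002. On a generalized Pickands estimator of the extreme value index. J. Statist. Plann. Inference 102, 389–409.

Zhou, C., 2010. The extent of the maximum likelihood estimator for the extreme value index. J. Multivariate Anal. 101, 971–983.
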